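\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\St}{\widetilde{S}}

\title{\bf On a Short Proof for the Best Conditionally Unbiased Estimator of the Selected Treatment Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: In a two-stage adaptive trial, the treatment that leads after the first stage is tried on further subjects, and its mean is then estimated. For two normal treatments with a common unknown variance, \cite{mm23} gave the uniformly minimum variance conditionally unbiased estimator (UMVCUE) of this mean. Their proof depends on a conditional density under selection, for which they refer to earlier papers. We give a short and complete proof that does not need this density. It takes place in the ordinary two-sample problem, and uses one beta distribution and one consequence of completeness, applied twice. We also obtain their minimaxity and admissibility theorems for the maximum likelihood estimator from a single inequality, without priors or invariance. This gives admissibility among all estimators, and not only among the equivariant ones.

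\medskip
\noindent{\it AMS 2010 SUBJECT CLASSIFICATIONS:} 62F07 $\cdot$ 62F10 $\cdot$ 62C15 $\cdot$ 62C20

\section{Introduction}

When a treatment is chosen for its good first stage results, the average of all its responses overestimates its mean. The average of the second stage responses has no such bias, but it ignores the first stage. The UMVCUE is the most precise of the estimators that are unbiased given the choice that was made.

\cite{cs89} introduced this estimator for normal populations, with known and with unknown variance, when the second stage has one observation. \cite{bg08} allowed general sample sizes when the variance is known, and \cite{rg19} took up general sample sizes when it is unknown. \cite{mm23} argued that the statistic used in the latter work is not complete and sufficient when the second stage has several observations. Their main result, Theorem 2.1 of their paper, is the UMVCUE for that case.

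Their proof works in the model obtained by conditioning on the selection. It finds a three-dimensional complete sufficient statistic for that model. It then needs the density of the standardized second stage mean, given this statistic and the selection. This is the substantial step, and for it they refer to the calculations of \cite{cs89} and \cite{rg19}. (Our description of that route follows their account.) Recent work with known variance, such as \cite{li26}, also proceeds through the joint density under selection.

We avoid that step. On the event that treatment $q$ is selected, the trial coincides with a non-adaptive trial that always continues with $q$. In the non-adaptive trial, the selection event is $\{U<V\}$, where $V$ is a function of the usual two-sample sufficient statistic and $U$ is independent of that statistic. Unbiasedness then reduces to the fact that a truncated variable, centered at its mean, has mean zero. No density under selection, no multivariate change of variables and no completeness theorem for the selected model is needed.

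The tools are classical. The use of the theorem of \cite{basu55} to find best unbiased estimators goes back to \cite{sv69} and \cite{em70}. The closest argument under selection that we know is that of \citet[Theorem 4 of the arXiv version]{tlt18}. They obtain selective $t$-tests by writing the selection event in terms of a studentized contrast that is independent of the statistics conditioned on. Our optimality step is the orthogonality argument of \cite{ls50}, combined with multiplication by an indicator, which is the reason completeness survives truncation (see \citealp{smith57}).

Section 2 sets up the model, and Subsection 2.1 proves the main theorem. Section 3 treats the two remaining theorems of \cite{mm23}, which concern the maximum likelihood estimator. Section 4 concludes.

\section{Estimation of the selected treatment mean}

We use the following notation:
\begin{itemize}
\item $I(A)$: the indicator of an event $A$;
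\item $B(\cdot,\cdot)$: the beta function;
\item $I_{c,c}$: the distribution function of the $Beta(c,c)$ distribution;
\item $n_1,n_2\ge1$: the sample sizes of the two stages, with
\[
n=n_1+n_2,\qquad a=\sqrt{\frac{n_1}{n_2n}},\qquad b=\sqrt{\frac{n_2}{n_1n}},\qquad c=\frac{2n_1+n_2-3}{2}.
\]
\end{itemize}

Stage 1 yields independent observations $X_{ij}\sim N(\mu_i,\sigma^2)$, $i=1,2$, $j=1,\ldots,n_1$, with sample means $\Xb_1$ and $\Xb_2$. Let $Q$ be the index of the larger sample mean; ties have probability zero. Given stage 1, stage 2 yields independent observations $Y_1,\ldots,Y_{n_2}\sim N(\mu_Q,\sigma^2)$, with mean $\Yb$. The parameter $\theta=(\mu_1,\mu_2,\sigma)$ ranges over $\Theta=\mathbb{R}^2\times(0,\infty)$.

An estimator $d$ is any measurable function of the observations. It is conditionally unbiased if $\E_\theta(d\mid Q=q)=\mu_q$ for all $\theta$ and $q$. It is the UMVCUE if, among such estimators, it minimizes the variance given $Q=q$ for all $\theta$ and $q$. Put
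\begin{equation}\label{stats}
\begin{gathered}
d_M=\frac{n_1\Xb_Q+n_2\Yb}{n},\qquad V=\frac{d_M-\Xb_{3-Q}}{b\,\St},\\
\St^2=\sum_{i,j}X_{ij}^2+\sum_jY_j^2-n\,d_M^2-n_1\Xb_{3-Q}^2 .
\end{gathered}
\end{equation}
Thus $d_M$ is the maximum likelihood estimator of $\mu_Q$, and $\St^2$ is the sum of squares within treatments, with the two stages merged.

We need two textbook facts. They concern independent normal samples of \emph{fixed} sizes, with unrestricted means and a common unknown variance $\sigma^2$.
\begin{itemize}
\item[(F1)] The sum of squares within samples is independent of the sample means. Its distribution is $\sigma^2\chi^2_\nu$, where $\nu$ is the number of observations minus the number of samples. Also, for independent chi-square variables, $\chi^2_1/(\chi^2_1+\chi^2_\nu)\sim Beta(\frac12,\frac\nu2)$.
\item[(F2)] The sample means and the sum of squares within samples form a complete sufficient statistic $T$ \citep[Theorem 4.3.1]{lr05}. Hence, for any statistic $H$,
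\begin{equation}\label{zero}
\E_\theta H=0\ \text{ for all }\theta\quad\Longrightarrow\quad \E_\theta(H\mid T)=0\ \text{ almost surely}.
\end{equation}
\end{itemize}

\subsection{The UMVCUE}

The following is Theorem 2.1 of \cite{mm23}. Its formula presupposes $c>0$. The one remaining case, $n_1=n_2=1$, is covered in Remark \ref{r1}.

\begin{theorem}\label{main}
The UMVCUE of $\mu_Q$ is almost surely unique and equals
\begin{equation}\label{dU}
d_U=d_M-a\,\St\,\psi(V),\qquad
\psi(v)=\frac{(1-v_*^2)^c}{2^{2c}\,c\,B(c,c)\,I_{c,c}\!\left(\frac{v_*+1}{2}\right)},\qquad v_*=\min\{v,1\}.
\end{equation}
\end{theorem}

We set $\psi(v)=0$ for $v\le-1$. The proof shows that such values of $V$ occur with probability zero in the adaptive trial.

\begin{proof}
Fix $q$, and let $A=\{\Xb_q>\Xb_{3-q}\}$. Consider the non-adaptive trial in which stage 2 always uses treatment $q$. Write $\Pp^q$ and $\E^q$ for its probabilities and expectations at $\theta$, and read \eqref{stats} and \eqref{dU} with $q$ in place of $Q$. The two trials coincide on $A$, so
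\begin{equation}\label{transfer}
\E_\theta(H\mid Q=q)=\E^q[H\,I(A)]\big/\Pp^q(A).
\end{equation}
The non-adaptive trial is a two-sample problem with sizes $n$ and $n_1$. Thus \eqref{zero} holds for $\E^q$ with $T=(d_M,\Xb_{3-q},\St^2)$, and $V$ and $d_U$ are functions of $T$.

\smallskip
\emph{The selection event.} Let $G=\sqrt{n_1n_2/n}\,(\Yb-\Xb_q)\sim N(0,\sigma^2)$ and $U=G/\St$. Let $W$ be the sum of squares within the three samples $(X_{1j})$, $(X_{2j})$ and $(Y_j)$. Then
\[
\Yb=d_M+aG,\qquad \Xb_q=d_M-bG,\qquad \St^2=W+n_2(aG)^2+n_1(bG)^2=W+G^2 .
\]
The first two identities give
\begin{equation}\label{key}
\Yb-d_U=a\,\St\,\bigl(U+\psi(V)\bigr),\qquad A=\{U<V\}.
\end{equation}
By the third identity and (F1), $U$ is symmetric and $U^2\sim Beta(\frac12,c)$. So $U$ has density proportional to $(1-u^2)^{c-1}$ on $(-1,1)$; that is, $(U+1)/2\sim Beta(c,c)$. This law is free of $\theta$. Applying \eqref{zero} to $I(U<u)-\Pp^q(U<u)$ shows that $U$ is independent of $T$ (this is Basu's argument).

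\smallskip
\emph{Unbiasedness.} For $v>-1$,
\[
\E^q[U\,I(U<v)]=\int_{-1}^{v_*}\frac{u(1-u^2)^{c-1}}{2^{2c-1}B(c,c)}\,du
=-\frac{(1-v_*^2)^c}{2^{2c}\,c\,B(c,c)}=-\psi(v)\,\Pp^q(U<v).
\]
In particular $|\psi|\le1$, so $d_U$ has finite variance. Also $(U+\psi(v))\,I(U<v)$ has mean zero for every real $v$. Since $U$ is independent of $(\St,V)$, \eqref{key} gives $\E^q[(\Yb-d_U)I(A)]=0$. But $\Yb$ has mean $\mu_q$ and is independent of $A$. By \eqref{transfer}, $d_U$ is conditionally unbiased.

\smallskip
\emph{Optimality.} Let $d$ be any conditionally unbiased estimator. By \eqref{transfer}, the statistic $H=(d-d_U)I(A)$ satisfies $\E^qH=0$ for all $\theta$, so $\E^q(H\mid T)=0$ by \eqref{zero}. At any $\theta$ where $d$ has finite conditional variance, $H$ is therefore orthogonal to $d_U-\mu_q$, which is a function of $T$. Using \eqref{transfer} again,
\[
\operatorname{Var}_\theta(d\mid Q=q)=\operatorname{Var}_\theta(d_U\mid Q=q)+\E_\theta\bigl[(d-d_U)^2\mid Q=q\bigr].
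\]
This proves optimality and uniqueness.
\end{proof}

\begin{rem}\label{r1}
If $n_1=n_2=1$, then $W=0$ and $U=\pm1$ with equal probabilities. The same proof applies with $\psi(v)=I(v\le1)$.
\end{rem}

\begin{rem}\label{r2}
The proof also covers $k$ treatments with arbitrary first stage sizes, and any selection event $A$ of positive probability that is determined by the first stage means. Let $n_1$ be the first stage size of the selected treatment $q$. Let $2c>0$ be the total number of observations minus $k+1$, and take $T=(d_M,(\Xb_i)_{i\ne q},\St^2)$, where $\St^2$ is again the sum of squares within treatments. Substituting $\Xb_q=d_M-b\St U$ writes $A$ as $\{U\in J\}$, for a set $J\subseteq(-1,1)$ determined by $T$. Replacing $-\psi(V)$ by the mean of $U$ truncated to $J$, we obtain the UMVCUE given $A$:
\[
d_M+a\,\St\;\frac{\int_J u(1-u^2)^{c-1}\,du}{\int_J(1-u^2)^{c-1}\,du}.
\]
By the independence of $U$ and $T$, the denominator is almost surely positive on $A$.
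\end{rem}

\section{The minimax and admissible estimator}

We return to the adaptive trial with two treatments, and consider the risk
\[
R(\theta,d)=\E_\theta(d-\mu_Q)^2/\sigma^2 .
\]
Theorem 3.1 of \cite{mm23} shows, by a sequence of Bayes problems, that $d_M$ is minimax. Their Theorem 3.2, whose proof is omitted, states that $d_M$ is admissible among affine and permutation equivariant estimators. For known variance see \cite{mm22}, and for the single-stage problem see \cite{ssc86}.

The risk of $d_M$ is constant. \cite{mm22} obtain this along with the density of $d_M-\mu_Q$, but it can be seen directly. Let $e_i=\Xb_i-\mu_i$, so that
\[
2e_Q=(e_1+e_2)+(3-2Q)(e_1-e_2).
\]
The sign $3-2Q$ is a function of $e_1-e_2$, which is independent of $e_1+e_2$. On squaring, the cross term has mean zero, and so $\E_\theta e_Q^2=\sigma^2/n_1$. Given stage 1, $\Yb-\mu_Q$ has mean zero and variance $\sigma^2/n_2$. Hence
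\begin{equation}\label{risk}
R(\theta,d_M)=\frac{\E_\theta\bigl(n_1e_Q+n_2(\Yb-\mu_Q)\bigr)^2}{n^2\sigma^2}=\frac1n,\qquad\theta\in\Theta .
\end{equation}

The next theorem contains both results. Its proof adapts the information inequality method of \cite{hl51}, which \cite{stein56} used for a bivariate normal mean. Here the two outcomes of the selection play the part of the two coordinates.

\begin{theorem}\label{adm}
The estimator $d_M$ is minimax, and it is admissible in the class of all estimators of $\mu_Q$.
\end{theorem}

\begin{proof}
Suppose that $R(\theta,d)\le1/n$ for all $\theta$. By \eqref{risk}, both assertions follow if we show that $g=d-d_M$ vanishes almost everywhere. Take $\sigma=1$ and write $\mu=(\mu_1,\mu_2)$. Then $\E_\mu g^2<\infty$ for all $\mu$, and we define $h=(h_1,h_2)$ on $\mathbb{R}^2$ by
\[
h_q(\mu)=\E_\mu[g\,I(Q=q)].
\]
On $\{Q=q\}$, the density of the data has exponential family form in $\mu$, and its logarithmic derivative in $\mu_q$ is $n(d_M-\mu_q)$. An exponential family integral that converges absolutely for all $\mu$ is smooth and may be differentiated under the integral sign \citep[Theorem 2.7.1]{lr05}. Hence $\operatorname{div}h=n\,\E_\mu[g\,(d_M-\mu_Q)]$, and
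\[
0\ge R(\theta,d)-R(\theta,d_M)=\E_\mu g^2+\frac2n\operatorname{div}h .
\]
Since $h_q^2\le\E_\mu[g^2I(Q=q)]$, we obtain
\begin{equation}\label{div}
|h|^2\le\E_\mu g^2\le-\frac2n\operatorname{div}h\qquad\text{on }\mathbb{R}^2 .
\end{equation}
Let $F(r)=\int_{|\mu|<r}|h|^2\,d\mu$. By \eqref{div}, the divergence theorem and the Cauchy--Schwarz inequality,
\[
F(r)\le\frac2n\int_{|\mu|=r}|h|\,ds\le\frac2n\sqrt{2\pi r\,F'(r)} .
\]
If $F(r_0)>0$ for some $r_0$, this gives the contradiction
\[
\frac1{F(r_0)}\ge\int_{r_0}^\infty\frac{F'(r)}{F(r)^2}\,dr\ge\frac{n^2}{8\pi}\int_{r_0}^\infty\frac{dr}{r}=\infty .
\]
So $h\equiv0$, and \eqref{div} gives $\E_\mu g^2=0$. The data have a positive Lebesgue density under every $\theta\in\Theta$. Therefore $g=0$ almost surely under every $\theta$.
\end{proof}

\section{Concluding Remarks}

All three theorems of \cite{mm23} have been proved without computing the density of any statistic after selection. The correction factor $\psi(V)$ in the UMVCUE is minus the truncated mean of an ancillary statistic of the two-sample problem. The selection rule only decides where that statistic is truncated, which is why the proof extends as in Remark \ref{r2}. The proof of Theorem \ref{adm} is specific to two treatments, both in \eqref{risk} and in the divergence of $\int^\infty dr/r$.

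\end{document}
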